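# A Randomized Approximation Scheme for Varying-Tube Robust MPC with Symmetric Uncertainty, and the Complexity of Concentric Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much conservativeness is needed to make varying-tube robust model predictive control tractable under additive and multiplicative disturbance. The setting has a fixed feedback gain, bounded polytopic constraints, a zonotopic additive disturbance, and a symmetric uncertainty polytope with a fixed number of vertices. For each fixed $\varepsilon>0$, a randomized offline algorithm builds a quadratic program that, with high probability, accepts only robustly safe plans. It also accepts every plan that the exact varying tube, and hence any concentric container, accepts for uncertainty $1+\varepsilon$ times larger. Time and size are polynomial in the length of the data, the horizon, and the nominal time constant, with a degree that depends on $\varepsilon$ and the number of vertices. The best stability margin over all container shapes can be approximated within the same time bound. In contrast, a single polytopic container in dimension $n$ may need $n^{\Omega(\log n/\varepsilon)}$ facets to come within $1+\varepsilon$ of that margin. This order is sharp when the time constant and the number of inputs are polynomial in $n$.

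## I. Introduction

Model predictive control (MPC) enforces constraints by optimizing over predicted trajectories. When the model is inexact, robust MPC (RMPC) surrounds the prediction with a tube that contains every possible trajectory. For additive disturbance (AD), the cross sections of the tube do not depend on the plan and can be treated offline [2]. Multiplicative disturbance (MD) is harder, because its size depends on the tube that it generates.

Several families of methods deal with MD. Polytopic and homothetic tubes prescribe the facet directions of the cross sections [3], [4]. Ellipsoidal tubes use a shape whose description scales better with the dimension [5]. Other methods bound MD by an additive term and optimize the feedback as well [6], [7]. Each obtains tractability by restricting the shapes of the sets involved.

Han, Zhang, Shi, and Zhao [1] start from a varying tube (VT) with no restriction on shape. At each step it adds all products of an admissible model error with a point of the current tube. We call this the *exact VT*. They identify its intractability as the key challenge, and replace it by concentric containers of one fixed shape and free sizes (CC-VT RMPC). They then improve the shape by set enlargements. This leaves two questions. Can a tractable problem do as well as the exact VT? How good can a container be, and how complex must it then be?

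The exact VT alternates Minkowski sums with convex hulls, and each operation is well understood on its own. Zonotopes can be approximated with few generators [8]–[10], and this reduction can be iterated, as Bhattacharyya et al. [11] do for total variation distances. Iterated hulls lead to the joint spectral radius, for which Blondel and Nesterov [12] give an approximation scheme when the number of matrices is fixed. Sums of general seminorms can also be reduced to nearly linearly many terms [13]. However, applying this at each of $t$ nested levels in dimension $d$ leaves about $d^t$ terms. The relevant depth is of order $\log d$, so that route is not polynomial.

This paper compresses the whole nested expression at once. It uses the random trees of Broadie and Glasserman [14] and Kearns, Mansour, and Ng [15], guided by an iterated zonotope reduction. The new step is a moment estimate showing that rare large terms cost one factor for the whole tree, and not one factor per level. Under assumptions (A1)–(A4) below, the contributions are the following.

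- Nested sums and hulls of depth $t$ are approximated within a factor $3e^{\eta t}$ in randomized polynomial time, for fixed $\eta$ and a fixed number of sets per hull (Theorem 1).
- A quadratic program matches the exact VT, and thus all containers at once, up to a factor $1+\varepsilon$ in the uncertainty. For fixed $\varepsilon$ and a fixed number of vertices, its size is polynomial in the data length, the horizon, and the nominal time constant (Theorem 2).
- The best margin of any container is approximated within the same time bound (Theorem 3).
- Near-optimal containers with quasi-polynomially many facets exist, and in the worst case so many are necessary (Theorems 4 and 5).

Section II gives the setting and two tools. Section III constructs the controller. Section IV treats optimal containers, and Section V gives the example behind the lower bound. Section VI compares the methods and states the limitations, and Section VII concludes.

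**Notation:** A prime denotes transposition, $\oplus$ Minkowski addition, and $\mathbb{CH}$ the convex hull. The segment from $-z$ to $z$ is $[\pm z]$, the Euclidean unit ball is $\mathbb B$, and $h_{\mathbb X}(y)=\max_{z\in\mathbb X}y'z$. "Symmetric" means symmetric about the origin. The spectral radius is $\rho(\cdot)$, expectation is $\mathsf E$, and $\|Y\|_q=(\mathsf E|Y|^q)^{1/q}$. Constants in $O(\cdot)$ are absolute.

## II. Problem Formulation and Preliminaries

Consider
$$x(t+1)=A_nx(t)+B_nu(t)+w(t)+\Delta P(t)z(t),\qquad z(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix}\in\mathbb Z, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The sequences $w(t)\in\mathbb W$ and $\Delta P(t)\in\mathbb P_\Delta$ are arbitrary.

**(A1)** $\mathbb Z=\{z\mid f'z\le1,\ f\in F\}$ is bounded, and $F$ is finite.

**(A2)** $\mathbb W$ is a full-dimensional symmetric zonotope, given by its generators.

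**(A3)** $\mathbb P_\Delta=\mathbb{CH}\{\pm\Delta_1,\dots,\pm\Delta_\nu\}$.

**(A4)** A gain $K$ and an integer $\tau\ge1$ are given such that $\Phi=A_n+B_nK$ satisfies $\rho(\Phi)\le1-1/\tau$.

The ranks of the $\Delta_i$ are unrestricted. The model uncertainty in the example of [1] has $\nu=4$. All data are rational, with total bit length $\ell$. Accuracies $\varepsilon,\eta\in(0,1]$ are rational, and $\delta\in(0,1/2]$ is a failure probability. Put
$$\Pi=\begin{bmatrix}I\\K\end{bmatrix},\qquad \mathcal D\mathbb X=\mathbb{CH}(\mathbb P_\Delta\mathbb X),\qquad \beta(\varepsilon)=\varepsilon^{-2}\log(2\nu)\log(2\nu/\varepsilon).$$

On symmetric compact convex sets in $\mathbb R^d$ we use operators of the form
$$\mathcal T\mathbb X=\bigoplus_{k=1}^{\kappa}\mathbb{CH}\bigcup_{i=1}^{\nu}M_{ki}\mathbb X,\qquad (\mathcal Tg)(y)=\sum_{k=1}^{\kappa}\max_{i\le\nu}g(M_{ki}'y). \tag{2}$$
The second expression is the action on support functions. Like $\mathcal D$, these operators are monotone, positively homogeneous, and subadditive: $\mathcal T(\mathbb X\oplus\mathbb Y)\subseteq\mathcal T\mathbb X\oplus\mathcal T\mathbb Y$.

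A *formula* is an expression built by sums and maxima from *leaves* $|c'y|$ with $c$ rational. Its size is its number of leaves. It is *flat* if it has no maxima. A formula $g$ is the support function of a symmetric polytope $\mathbb K_g$. Evaluating $g(y)$ yields a maximizer of $y'z$ over $\mathbb K_g$, which is a signed sum of leaf vectors. With one auxiliary variable per node, $g(y)\le\lambda$ becomes a system of linear inequalities whose number is proportional to the size of $g$.

**Lemma 1.** Given a formula $g$ on $\mathbb R^d$, one can find in polynomial time at most $d$ pairs $(b_l,y_l)$ with $b_l\in\mathbb K_g$ and $g(y_l)\le2$ such that, for all $y$:

(i) $g(y)\le2\sum_l|b_l'y|\le2d\,g(y)$;

(ii) $h(y)\le g(y)\sum_lh(y_l)$ for every seminorm $h$ that vanishes wherever $g$ does.

*Proof.* Find the span of $\mathbb K_g$ by repeatedly evaluating $g$ on a basis of the orthogonal complement of the maximizers found so far. Awerbuch and Kleinberg [16] show that $O(d^2\log 2d)$ linear optimizations over a compact set produce a basis $(b_l)$ of its span, made of maximizers, in which every point of the set has coordinates in $[-2,2]$. Choose $(y_l)$ biorthogonal to $(b_l)$. Then $g(y_l)\le2$, and $g$ vanishes at $y-\sum_l(b_l'y)y_l$. Both claims follow from the triangle inequality and $|b_l'y|\le g(y)$. ∎

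The next lemma is the standard net argument for empirical approximation of norms; see [8].

**Lemma 2.** Let $h$ be a random seminorm on $\mathbb R^d$ with mean $\bar h$, and let $h\le\Theta\bar h$ always. Let $\hat h$ be twice the average of $S\ge48\Theta(3d+\ln(2/\delta))$ independent copies. Then $\bar h\le\hat h\le3\bar h$ with probability at least $1-\delta$.

*Proof.* Work modulo the kernel of $\bar h$. Its unit sphere has a $1/8$-net of at most $17^d$ points. By Chernoff's bound, the average leaves $[3/4,5/4]$ at a given net point with probability at most $2e^{-S/(48\Theta)}$. If this happens at no net point, the average on the sphere is at most $(5/4)/(7/8)=10/7$ and at least $3/4-10/56>1/2$. ∎

To control bit lengths, we sample from *rounded* distributions. Given weights $w_1,\dots,w_Q\ge0$, let $p_j$ be proportional to $1+\lfloor Qw_j/\sum_lw_l\rfloor$, or uniform if all weights vanish. The $p_j$ are positive, have a common denominator of at most $2Q$, and satisfy
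$$w_j\le2p_j\sum\nolimits_lw_l. \tag{3}$$

## III. Formulation of Sampled-Tube RMPC

### A. Exact Varying Tubes

As in [1], [2], the predicted input is $u_k=Kx_k+v_k$, with plan $\boldsymbol v=(v_0,\dots,v_{N-1})$ and $v_k=0$ for $k\ge N$. The nominal trajectory is
$$\bar x_0=x,\qquad \bar x_{k+1}=\Phi\bar x_k+B_nv_k,\qquad \bar z_k=\Pi\bar x_k+(0,v_k).$$
At *level* $r>0$ the uncertainty sets are $r\mathbb W$ and $r\mathbb P_\Delta$. The exact VT is given by $\mathbb E_0^r=\{0\}$ and
$$\mathbb E_{k+1}^r=\Phi\mathbb E_k^r\oplus r\mathbb D_k^r,\qquad \mathbb D_k^r=\mathbb W\oplus\mathcal D(\bar z_k\oplus\Pi\mathbb E_k^r)=\mathbb W\oplus\mathcal D([\pm\bar z_k]\oplus\Pi\mathbb E_k^r). \tag{4}$$
The last equality holds because $\mathbb P_\Delta$ and $\mathbb E_k^r$ are symmetric. These sets are the convex hulls of those in [1], which makes no difference for convex constraints. They increase with $r$, and they are smallest when $\bar z\equiv0$. For $H\le\infty$ define
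$$\mathbb F_H(r)=\{(x,\boldsymbol v)\mid \bar z_k\oplus\Pi\mathbb E_k^r\subseteq\mathbb Z\ \text{ for all integers } 0\le k\le H\}.$$

The support function $h_k$ of $\mathbb E_k^r$ satisfies
$$h_{k+1}(y)=h_k(\Phi'y)+rh_{\mathbb W}(y)+r\max_i\big(|y'\Delta_i\bar z_k|+h_k(\Pi'\Delta_i'y)\big). \tag{5}$$
Thus $\mathbb F_H(r)$ is convex, but writing out (5) takes on the order of $(\nu+1)^H$ terms.

CC-VT RMPC uses a *container* $\mathbb Z_m$, which is a polytope with the origin in its interior. Its tube is
$$\bar{\mathbb E}_0=\{0\},\qquad \bar{\mathbb E}_{k+1}=\Phi\bar{\mathbb E}_k\oplus r\mathbb W\oplus\mathbb M_k, \tag{6}$$
with $\mathbb M_k=r\lambda_k\mathcal D\mathbb Z_m$. It requires $\bar z_k\oplus\Pi\bar{\mathbb E}_k\subseteq\mathbb Z\cap\lambda_k\mathbb Z_m$ for $k<N$, and $\bar x_N\oplus\bar{\mathbb E}_N\subseteq\mathbb S$. The terminal set $\mathbb S$ is nonempty, compact, and convex, and for some $\gamma>0$ it satisfies
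$$\Pi\mathbb S\subseteq\mathbb Z\cap\gamma\mathbb Z_m,\qquad \Phi\mathbb S\oplus r\mathbb W\oplus r\gamma\mathcal D\mathbb Z_m\subseteq\mathbb S. \tag{7}$$

For the given gain, the exact VT is the best that can be obtained by replacing MD with additive sets.

**Property 1.** Let the $\mathbb M_k$ in (6) be any convex sets such that $\bar z_k\oplus\Pi\bar{\mathbb E}_k\subseteq\mathbb Z$ and $r\mathbb P_\Delta(\bar z_k\oplus\Pi\bar{\mathbb E}_k)\subseteq\mathbb M_k$ for all $k$. Then $(x,\boldsymbol v)\in\mathbb F_\infty(r)$. In particular, $\mathbb F_\infty(r)$ contains every pair feasible for CC-VT RMPC at level $r$, for every container and terminal set.

*Proof.* Induction gives $\mathbb E_k^r\subseteq\bar{\mathbb E}_k$. For CC-VT RMPC, set $\lambda_k=\gamma$ for $k\ge N$. Then (7) keeps $\bar x_k\oplus\bar{\mathbb E}_k$ in $\mathbb S$, so the hypotheses hold for all $k$. ∎

### B. Compression of Sums and Hulls

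**Theorem 1.** Let an operator (2) and a flat formula $g_0$ be given by rational data of bit length $\ell_0$. For $t\ge1$ put $g_t=\mathcal T^tg_0$. A randomized algorithm with running time $(\ell_0t)^{O(\beta(\eta))}\log^{O(1)}(2/\delta)$ returns a formula $\hat g$ such that, with probability at least $1-\delta$,
$$g_t(y)\le\hat g(y)\le3e^{\eta t}g_t(y)\qquad\text{for all }y\in\mathbb R^d.$$

*Proof.* Let $T=\lceil2\eta^{-1}\ln(6d)\rceil$. Steps 1–4 treat $t\le T$. Lemma 2 is used at most $2t$ times in all, each time with failure probability $\delta/(2t)$, and we condition on success.

*Step 1: flat upper bounds.* Put $L_0=g_0$. Given a flat $L_j$, expand
$$L^+(y)=\sum_{k,i}L_j(M_{ki}'y)=\sum_c|c'y|.$$
Apply Lemma 1 to $L^+$, and give the leaf $c$ the weight $w_c=\sum_l|c'y_l|$. These weights sum to at most $2d$. Draw $c$ from the rounded distribution $p$. The seminorm $|c'y|/p_c$ has mean $L^+$, and it is at most $4dL^+$ by Lemma 1(ii) and (3). Lemma 2 gives a flat $L_{j+1}$ of size $O(d^2+d\log(2t/\delta))$ with $L^+\le L_{j+1}\le3L^+$. Since $\mathcal TL_j\le L^+\le\nu\mathcal TL_j$,
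$$g_t\le L_t\le(3\nu)^tg_t. \tag{8}$$

*Step 2: sampling probabilities.* Now take $(y_l)$ from Lemma 1 applied to $L_t$. For a word $u=(k_1,i_1,\dots,k_j,i_j)$ of depth $j\le t$, put
$$R_u=M_{k_ji_j}'\cdots M_{k_1i_1}',\qquad w(u)=\sum_lL_{t-j}(R_uy_l).$$
Then $w(\emptyset)\le2d$, and $\sum_{k,i}w(uki)\le w(u)$ for $j<t$. Let $p(\cdot|u)$ be the rounded distribution on $k$ for the weights $\sum_iw(uki)$. Define $P(\emptyset)=1$ and $P(uki)=P(u)p(k|u)$. By (3), $w(uki)\le2p(k|u)w(u)$, and hence $w(u)\le2d\,2^jP(u)$.

Set $V_u(y)=g_{t-j}(R_uy)/P(u)$. Because $P(uki)$ does not depend on $i$,
$$V_\emptyset=g_t,\qquad V_u=\sum_kp(k|u)\max_iV_{uki}. \tag{9}$$
At depth $t$ we have $g_0(R_uy)\le g_t(y)\le L_t(y)$. So Lemma 1(ii) applies and gives $g_0(R_uy)\le w(u)L_t(y)$. With (8), this yields
$$V_u\le\Theta g_t\ \text{ at depth }t,\qquad \Theta=2d(6\nu)^t. \tag{10}$$

*Step 3: a random tree.* Let $\theta=\eta t/(4\ln\Theta)$, which is less than $1/2$, and let $q=1/(1-\theta)\in(1,2)$. Let $C$ be an integer between $(8\nu/\eta)^{1/\theta}$ and twice that number.

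Define random formulas $Y_u$ recursively. At depth $t$, put $Y_u=V_u$. At smaller depth, draw $k$ from $p(\cdot|u)$ and put
$$Y_u=\max_i\bar Y_{uki},$$
where $\bar Y_{uki}$ is the average of $C$ independent copies of $Y_{uki}$. By (10), $Y_\emptyset\le\Theta g_t$ always. By Jensen's inequality and (9), $\mathsf EY_\emptyset\ge g_t$.

For the upper bound, fix $y$ and write $m_u=\|Y_u(y)\|_q$. For independent copies $Y^{(c)}$ of a real random variable $Y$ and independent random signs $\sigma_c$, symmetrization gives
$$\Big\|\sum_{c=1}^C(Y^{(c)}-\mathsf EY)\Big\|_q\le2\Big\|\sum_c\sigma_cY^{(c)}\Big\|_q\le2\Big\|\Big(\sum_c|Y^{(c)}|^2\Big)^{1/2}\Big\|_q\le2C^{1/q}\|Y\|_q .$$
The last two inequalities use $q\le2$. Hence, for fixed $k$,
$$\big\|\max_i\bar Y_{uki}\big\|_q\le\max_i\mathsf EY_{uki}+\sum_i\big\|\bar Y_{uki}-\mathsf EY_{uki}\big\|_q\le(1+2\nu C^{-\theta})\max_im_{uki}.$$
Since $2\nu C^{-\theta}\le\eta/4$, averaging over $k$ gives
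$$m_u^q\le e^{q\eta/4}\sum_kp(k|u)\max_im_{uki}^q .$$
Up to the factor $e^{q\eta/4}$, this is the recursion (9). At depth $t$, (10) gives $m_u^q\le(\Theta g_t)^{q-1}V_u$. Backward induction therefore gives $m_\emptyset^q\le e^{q\eta t/4}\Theta^{q-1}g_t^q$. We conclude that
$$g_t\le\mathsf EY_\emptyset\le m_\emptyset\le e^{\eta t/4}\Theta^\theta g_t=e^{\eta t/2}g_t .$$

*Step 4: uniformity and size.* Since $Y_\emptyset\le\Theta\,\mathsf EY_\emptyset$, Lemma 2 produces a formula with
$$g_t\le\hat g\le3e^{\eta t/2}g_t \tag{11}$$
from $O(\Theta(d+\log(2t/\delta)))$ trees. Each tree contains
$$(\nu C)^t\le(2\nu)^t\,\Theta^{4\eta^{-1}\ln(8\nu/\eta)}$$
copies of $g_0$. For $t\le T$ we have $\ln\Theta=O(\eta^{-1}\log(2\nu)\log(2d))$, so both this number and $\Theta$ are $(2d)^{O(\beta(\eta))}$. The probabilities $p(\cdot|u)$ are computed only at visited words.

*Step 5: arbitrary depth.* Split $t$ into blocks of length $T$ followed by a final block of length at most $T$. After each block except the last, replace the current formula by the flat formula of Lemma 1(i), and use it as the input of the next block. By (11), each such block loses a factor of at most $6de^{\eta T/2}\le e^{\eta T}$. Monotonicity and homogeneity of $\mathcal T$ give the claimed bounds.

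It remains to bound the bit lengths. Every leaf created in a block is an input leaf multiplied by at most $T$ of the $M_{ki}$ and by $O(T)$ ratios of integers. These integers and the number of leaves have polynomial bounds that do not depend on the bit length of the input leaves. The vectors $b_l$ are signed sums of leaves. Over a common denominator, each block therefore adds only a polynomial number of bits. ∎

**Remark 1.** At depth $t=T$, the branching $C$ is bounded in terms of $\nu$ and $\eta$ alone. Individual sums in the tree may be approximated very badly.

The loss $e^{\eta t}$ is affordable because depth $t$ carries $t$ factors of the model error. From now on in this section, $a=1+\varepsilon/8$ and $\xi=(x,\boldsymbol v,\zeta)$, with $\zeta$ a scalar.

**Lemma 3.** Let $H\ge N$. In time $(\ell H/\varepsilon)^{O(\beta(\varepsilon))}\log^{O(1)}(2/\delta)$ one can construct formulas $g_{k,f}(\xi)$ such that, with probability at least $1-\delta$, for all $(x,\boldsymbol v)$, $k\le H$, and $f\in F$,
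$$h_{\mathbb E_k^{a^3}}(\Pi'f)\le g_{k,f}(x,\boldsymbol v,1)\le h_{\mathbb E_k^{a^4}}(\Pi'f).$$

*Proof.* Absorb $a^3$ into $\mathbb W$ and $\mathbb P_\Delta$, so that the two levels are $1$ and $a$. By (4), $\Pi\mathbb E_k^r=r\mathbb A_k\oplus\mathbb G_k^r$, where
$$\mathbb A_k=\bigoplus_{l<k}\Pi\Phi^l\mathbb W,\qquad \mathbb G_k^r=r\bigoplus_{s<k}\Pi\Phi^{k-1-s}\mathcal D\big([\pm\bar z_s]\oplus r\mathbb A_s\oplus\mathbb G_s^r\big).$$
Form the Cartesian products $\mathbf G^r=\prod_{k=0}^H\mathbb G_k^r$ and $\mathbf B^r=\prod_{k=0}^H([\pm\bar z_k]\oplus r\mathbb A_k)$. Then
$$\mathbf G^r=r\mathcal T(\mathbf B^r\oplus\mathbf G^r). \tag{12}$$
Here $\mathcal T$ has the form (2), with one summand for each pair $s<k\le H$. Its $i$th matrix has the single nonzero block $\Pi\Phi^{k-1-s}\Delta_i$ in position $(k,s)$.

Write $\mathbf B=\mathbf B^1$, and define $\mathbf G_0=\{0\}$ and $\mathbf G_{j+1}=\mathcal T(\mathbf B\oplus\mathbf G_j)$. The matrices are strictly block lower triangular, so $\mathbf G_j$ increases to $\mathbf G_H=\mathbf G^1$. Subadditivity and induction give $\mathbf G_{j+1}\subseteq\mathbf G_j\oplus\mathcal T^{j+1}\mathbf B$. Monotonicity and (12) give $a\mathbf G_j\subseteq\mathbf G^a$ and $a^t\mathcal T^t\mathbf B\subseteq\mathbf G^a$ for $t\ge1$.

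Choose $j=O(\varepsilon^{-1}\log(2/\varepsilon))$ with $a^{-1}+3\sum_{t>j}a^{-t/2}\le1$. If sets $\mathbf F_t$ satisfy $\mathcal T^t\mathbf B\subseteq\mathbf F_t\subseteq3a^{t/2}\mathcal T^t\mathbf B$, it follows that
$$\mathbf G^1\subseteq\hat{\mathbf G}:=\mathbf G_j\oplus\bigoplus_{j<t\le H}\mathbf F_t\subseteq\mathbf G^a. \tag{13}$$

The construction must serve all plans at once. The zonotope $\mathbf B$ has generators $X_l\xi$, where $\xi=(x,\boldsymbol v,1)$ and the matrices $X_l$ are known. Evaluation at $\xi$ commutes with sums, hulls, and left multiplication. We therefore perform the construction once on the matrix zonotope $\bigoplus_l[\pm X_l]$. The term $\mathbf G_j$ is written out exactly, which multiplies the size by $(2\nu H)^{O(j)}$. Each $\mathbf F_t$ comes from Theorem 1 with failure probability $\delta/H$ and $\eta=\varepsilon/20$, for which $e^\eta\le a^{1/2}$.

The result is a formula $\hat g$ on matrices with $h_{\hat{\mathbf G}}(y)=\hat g(y\xi')$. Let $y_{k,f}$ equal $f$ in block $k$ and zero elsewhere. By (13), the formulas
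$$g_{k,f}(\xi)=h_{\mathbb A_k}(f)|\zeta|+\hat g(y_{k,f}\xi')$$
have the required property. ∎

### C. Terminal Constraints

A terminal set as in (7) would tie the controller to one container. We extend the constraint horizon instead.

Let $\|\cdot\|_{\mathbb W}$ be the norm with unit ball $\mathbb W$, and also the induced matrix norm. Choose $\Gamma\ge4$ at least as large as $\|x\|_{\mathbb W}$, $1+\|\Delta_iz\|_{\mathbb W}$, and $\|\Delta_i\Pi\|_{\mathbb W}$, for all $i$ and all $z=(x,u)\in\mathbb Z$. Choose integers $J,L\ge1$ and define $H$ by
$$a^J\ge\Gamma,\qquad \sum_{l\ge L}\|\Phi^l\|_{\mathbb W}\le\sigma:=\frac{a-1}{3\Gamma^3},\qquad H=N+(J+1)L. \tag{14}$$

By Cramer's rule, $\Gamma$ and the equivalence constants between $\|\cdot\|_{\mathbb W}$ and the Euclidean norm have explicit bounds $2^{\ell^{O(1)}}$. The Schur form gives
$$\|\Phi^l\|_2\le\sum_{j<n}\binom lj(1-1/\tau)^{l-j}\|\Phi\|_F^j\qquad(l\ge n).$$
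Hence $J$ and $L$ can be taken as explicit polynomials in $\ell$, $\tau$, and $1/\varepsilon$.

**Lemma 4.** With $H$ as in (14), $\mathbb F_H(a^3)\subseteq\mathbb F_\infty(1)$.

*Proof.* See Appendix A. ∎

### D. RMPC Controller

Put $\phi_{k,f}(\xi)=f'\bar z_k+g_{k,f}(\xi)$, which is convex and positively homogeneous in $\xi$, and define
$$\hat{\mathbb F}=\{(x,\boldsymbol v)\mid\phi_{k,f}(x,\boldsymbol v,1)\le1,\ k\le H,\ f\in F\}.$$
This sampled set need not be invariant under a time shift. We therefore interpolate with the tail of the previous plan, a device used in [17]. Let $\tilde{\boldsymbol v}$ be the previous optimal plan, shifted by one step and padded with zero. For $\psi\succ0$, the online problem is
$$\begin{aligned}\min_{\boldsymbol v,\boldsymbol v^\sharp,\zeta}\quad&\sum_{k<N}v_k'\psi v_k\\ \text{s.t.}\quad&\boldsymbol v=(1-\zeta)\tilde{\boldsymbol v}+\boldsymbol v^\sharp,\qquad 0\le\zeta\le1,\\&\phi_{k,f}(\zeta x(t),\boldsymbol v^\sharp,\zeta)\le\zeta,\qquad k\le H,\ f\in F.\end{aligned} \tag{15}$$
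At $t=0$ we fix $\zeta=1$. With the auxiliary variables of the formulas, (15) is a convex quadratic program.

**Algorithm 1** (sampled-tube RMPC).

1. Offline, choose $H$ by (14) and construct the formulas of Lemma 3.
2. At each time $t$, solve (15) and apply $u(t)=Kx(t)+v_0^*(t)$.

**Theorem 2.** Assume (A1)–(A4). The offline time and the size of (15) are at most
$$(\ell N\tau/\varepsilon)^{O(\beta(\varepsilon))}\log^{O(1)}(2/\delta).$$
With probability at least $1-\delta$ over the offline sampling, the following hold for all initial states and disturbance sequences.

(i) (Near-optimality) $\mathbb F_\infty(1+\varepsilon)\subseteq\hat{\mathbb F}\subseteq\mathbb F_\infty(1)$. In particular, (15) is feasible at $t=0$ whenever CC-VT RMPC with the same $K$ and $N$ is feasible at level $1+\varepsilon$ for some container and terminal set.

(ii) (Recursive feasibility and constraint satisfaction) If (15) is feasible at $t=0$, it is feasible at all times, and $z(t)\in\mathbb Z$ for all $t$.

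(iii) (Convergence) In that case $x(t)-x^\circ(t)\to0$, where $x^\circ$ is the trajectory from the origin under $u=Kx$ with the same $w$ and $\Delta P$.

*Proof.* See Appendix B. ∎

## IV. Optimization of Container

This section concerns the largest model error that a container can tolerate. Put $d=n+m$ and define
$$\mathcal T_\infty\mathbb X=\bigoplus_{l\ge0}\Pi\Phi^l\mathcal D\mathbb X,\qquad \mu(\mathbb Z_m)=\sup\{r\mid r\mathcal T_\infty\mathbb Z_m\subseteq\mathbb Z_m\},\qquad \mu^\star=\sup_{\mathbb Z_m}\mu(\mathbb Z_m).$$

We call $\mu(\mathbb Z_m)$ the *margin* of the container, for the following reason. Iterating (7) shows that $r\gamma\bigoplus_l\Phi^l\mathcal D\mathbb Z_m\subseteq\mathbb S$. Hence no terminal set exists for $r>\mu(\mathbb Z_m)$. Conversely, let $r<\mu(\mathbb Z_m)$ and choose $\gamma$ with $\gamma\mathbb Z_m\subseteq\mathbb Z$. Then $\mathbb S=r\bigoplus_l\Phi^l(\mathbb W\oplus\gamma\mathcal D\mathbb Z_m)$ satisfies (7) once $\mathbb W$ is small enough.

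The circumradius of $\mathcal T_\infty^t\mathbb B$ is submultiplicative in $t$. Let $\rho^\star$ be the limit of its $t$th root. Growth rates of this kind, and their invariant convex bodies, were studied by Protasov [18]. Let $\mathcal T_\kappa$ be the sum of the first $\kappa$ terms of $\mathcal T_\infty$, and let $\rho_\kappa$ be its growth rate. On symmetric sets, $\mathcal T_\kappa$ has the form (2) with $M_{ki}=\Pi\Phi^{k-1}\Delta_i$.

**Lemma 5.** For $\kappa=n\lceil\tau\ln(4n/\eta)\rceil$ and every compact $\mathbb X$, one has $\mathcal T_\kappa\mathbb X\subseteq\mathcal T_\infty\mathbb X\subseteq(1+\eta)\mathcal T_\kappa\mathbb X$.

*Proof.* Put $s=\kappa/n$. The Cayley–Hamilton theorem for $\Phi^s$ gives $\Phi^\kappa=\sum_{j<n}c_j\Phi^{sj}$, with
$$\sum_j|c_j|\le(1+\rho(\Phi)^s)^n-1\le\eta/2 .$$
Fix $y$ and consider the seminorm $g(X)=h_{\mathcal D\mathbb X}(X'\Pi'y)$. Multiply the identity by $\Phi^l$, apply $g$, and sum over $l\ge0$. This gives $\sum_{l\ge\kappa}g(\Phi^l)\le\frac\eta2\sum_{l\ge0}g(\Phi^l)$. Finally, $(1-\eta/2)^{-1}\le1+\eta$. ∎

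**Theorem 3.** Assume (A3) and (A4). Then $\mu^\star=1/\rho^\star$. With probability at least $1-\delta$, the number $\rho^\star$ can be computed within a factor $1+\varepsilon$ in time $(\ell\tau/\varepsilon)^{O(\beta(\varepsilon))}\log^{O(1)}(2/\delta)$.

**Theorem 4.** Assume (A3), (A4), and $\mu^\star<\infty$. Some container with at most $(d\tau\nu/\varepsilon)^{O(\varepsilon^{-1}\log d)}$ facets has margin at least $\mu^\star/(1+\varepsilon)$.

*Proof of Theorems 3 and 4.* See Appendix C. ∎

**Remark 2.** For $\Phi=0$, the number $\rho^\star$ is the joint spectral radius of the matrices $\Delta_i\Pi$. Theorem 3 is thus a randomized extension of the scheme of [12] to arbitrary stable nominal dynamics. Approximating the joint spectral radius of two matrices to inverse-polynomial accuracy is NP-hard [12]. So, already for $\nu=2$, the time in Theorem 3 cannot also be polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

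## V. Example

The following systems show that no choice of a single container of polynomial size gives the guarantee of Theorem 2.

Let $n=p^2$, $m=1$, $B_n=0$, and $K=0$. Write $x=(x_1,\dots,x_p)$ with $x_j\in\mathbb R^p$, and let $Cz=x_1$. For orthogonal matrices $U_1,\dots,U_p$, set
$$\Phi x=(x_2,\dots,x_p,0),\qquad Gy=\tfrac1p(U_1y,\dots,U_py),\qquad \mathbb P_\Delta=[\pm GC].$$
There is one uncertain parameter, and $\nu=\tau=1$.

**Theorem 5.** For all large $p$, there are rational orthogonal $U_k$ for which $\mu^\star=1$ and the following holds. For each integer $1\le s\le n^{1/8}$, every container with at most $\frac12n^{s/4}$ facets has margin at most $n^{-1/(80s)}$.

*Proof.* For a compact set $\mathbb X$, put $\mathbb Y=\mathbb{CH}(\pm C\mathbb X)$. Then
$$\mathcal T_\infty\mathbb X=\bigoplus_{k=1}^p\Pi\Phi^{k-1}G\mathbb Y,\qquad C\mathcal T_\infty\mathbb X=\frac1p\bigoplus_{k=1}^pU_k\mathbb Y. \tag{16}$$
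Hence $\mathcal T_\infty^t\mathbb B=\mathcal T_\infty\mathbb B$ for $t\ge1$, and $\mu^\star=1$.

*Choice of the matrices.* We use random tensor product expanders, as in [19]. Let $P_s$ be the Haar average of $U^{\otimes2s}$ over the orthogonal group. It is an orthogonal projector, and $U^{\otimes2s}P_s=P_sU^{\otimes2s}=P_s$. For independent Haar-distributed $U_k$, the matrices $U_k^{\otimes2s}-P_s$ are centered and have norm at most one.

The matrix Bernstein inequality [20] states that a sum of $p$ independent such matrices of order $D$ has norm at least $u$ with probability at most $2D\exp(-u^2/(2p+2u/3))$. Take $u=p^{3/4}$ and $D=p^{2s}$. For large $p$, a union bound gives matrices with
$$\Big\|\frac1p\sum_kU_k^{\otimes2s}-P_s\Big\|<p^{-1/4}\qquad(1\le s\le p^{1/4}). \tag{17}$$
Rational orthogonal matrices are dense, so the $U_k$ can be taken rational.

For a unit vector $e$, let $y=U_{k_{4s}}'\cdots U_{k_1}'e$, with independent uniform indices. By (17), $\mathsf Ey^{\otimes2s}$ is within $p^{-s}$ of $P_se^{\otimes2s}$. A coordinate of a uniform unit vector has $2s$th moment at most $(2s-1)!!/p^s\le(s/p)^s$. Therefore
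$$\mathsf E(c'y)^{2s}\le2(s/p)^s\qquad\text{whenever }\|c\|_2\le1. \tag{18}$$

*Bound on the margin.* Let $\mathbb Z_m=\{z\mid f_j'z\le1,\ j\le M\}$ with $2M\le p^{s/2}$, and suppose $r\mathcal T_\infty\mathbb Z_m\subseteq\mathbb Z_m$ with $r>0$. Scale the container so that $\mathbb Y=\mathbb{CH}(\pm C\mathbb Z_m)$ contains $\mathbb B$ and $h_{\mathbb Y}(e)=1$ for some unit vector $e$.

Put $\Lambda=\sum_k\Pi\Phi^{k-1}GU_k'$. Then $C\Lambda=I$, and (16) gives $r\Lambda\mathbb B\subseteq\mathbb Z_m$. The vectors $c_j=r\Lambda'f_j$ therefore have norm at most one.

Let $\chi(y)=\max_j|c_j'y|$. If $\chi(y)\le1$, then $r\Lambda y\in\mathbb Z_m$, so $ry\in\mathbb Y$. Hence $\chi$ is a norm, and $h_{\mathbb Y}(y)\ge r/\chi(y)$ for every unit vector $y$. For the random vector above, (18) gives
$$\mathsf E\chi(y)\le(2M)^{1/(2s)}\sqrt{s/p}\le p^{1/4}p^{-3/8}=p^{-1/8}.$$
By (16), $\frac rp\bigoplus_kU_k\mathbb Y\subseteq\mathbb Y$. Iterating this inclusion $4s$ times and using Jensen's inequality,
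$$1=h_{\mathbb Y}(e)\ge r^{4s}\,\mathsf Eh_{\mathbb Y}(y)\ge r^{4s+1}p^{1/8}.$$
Thus $r\le p^{-1/(40s)}=n^{-1/(80s)}$. ∎

For fixed $s$, the theorem shows that polynomially many facets lose a power of $n$ in the margin. For fixed $\varepsilon$ and large $n$, take the largest integer $s<\ln n/(80\ln(1+\varepsilon))$. A margin of $1/(1+\varepsilon)$ then requires $n^{\Omega(\varepsilon^{-1}\log n)}$ facets, which matches Theorem 4.

## VI. Discussion

Table I compares the methods for fixed $\nu$ and $\varepsilon$, when $\ell$, $N$, and $\tau$ are polynomial in $n$.

**Table I.** Size and worst-case loss in tolerated uncertainty, relative to the exact VT.

| Method | Size | Loss |
|---|---|---|
| Exact VT, written out by (5) | exponential in the horizon | none |
| Best container with polynomially many facets | polynomial | $n^{\Omega(1)}$ in the margin |
| Near-optimal container | $n^{\Theta(\varepsilon^{-1}\log n)}$ facets | $1+\varepsilon$ in the margin |
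| Sampled-tube RMPC | polynomial | $1+\varepsilon$ for every plan |

A container must describe MD accurately in every direction that can arise at any stage. A sampled tube chooses its directions according to the path that leads to them, and this is the source of the saving.

The results have four limitations.

- The benchmark is the exact VT for the given gain. It treats $\Phi e$ and $\Delta P\,\Pi e$ as independent, so it can be larger than the true reachable set.
- The degree of the polynomial is large. The theorems concern tractability in principle, and no numerical advantage over [1] at small sizes is claimed.
- The time is polynomial in $\tau$, not in $\log\tau$.
- Success of the offline sampling is not certified afterwards. Its failure probability is incurred once and does not accumulate online.

## VII. Conclusion

Under (A1)–(A4), with a fixed number of uncertainty vertices and a fixed accuracy, the exact varying tube can be matched by a quadratic program built in randomized time polynomial in the data length, the horizon, and the nominal time constant. The best container margin can be approximated within the same bound, although a container attaining it approximately may need quasi-polynomially many facets. A deterministic construction, a smaller exponent, and joint optimization of the gain remain open here.

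## Appendix

### A. Proof of Lemma 4

Let $(x,\boldsymbol v)\in\mathbb F_H(a^3)$. Write $\mathbb E_k,\mathbb D_k$ for its sets (4) at level $1$. Write $\mathbb E_k^\circ,\mathbb D_k^\circ$ for the sets at level $a^3$ with $\bar z\equiv0$. The latter increase with $k$, and $\mathbb D_0^\circ=\mathbb W$. By feasibility and monotonicity, $\mathbb D_k$ and $\mathbb D_k^\circ$ lie in $\Gamma\mathbb W$ for $k\le H$. The level-$1$ constraints hold for $k\le H$, so only $k>H$ needs proof.

Let $\alpha_j=\alpha_0a^{-j}$, normalized by $\sum_{j=0}^{J-1}\alpha_j=1$, and put
$$\mathbb D^*=\bigoplus_{j<J}\alpha_j\mathbb D^\circ_{jL},\qquad \mathbb Q=\bigoplus_{l<L}\Phi^l\mathbb D^* .$$
Then $\mathbb W\subseteq\mathbb D^*\subseteq\Gamma\mathbb W$ and $\mathbb W\subseteq\mathbb Q$. Monotonicity in time gives $a^3\bigoplus_{l<L}\Phi^l\mathbb D^\circ_{jL}\subseteq\mathbb E^\circ_{(j+1)L}$, and so
$$a^3\mathbb Q\subseteq\bigoplus_{j<J}\alpha_j\mathbb E^\circ_{(j+1)L}\subseteq\mathbb E_H^{a^3}. \tag{A.1}$$
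Apply $\mathcal D\Pi$ to the first inclusion. By subadditivity,
$$\mathbb W\oplus a^3\mathcal D\Pi\mathbb Q\subseteq\bigoplus_{j<J}\alpha_j\mathbb D^\circ_{(j+1)L}=a\bigoplus_{j=1}^{J}\alpha_j\mathbb D^\circ_{jL}\subseteq a\mathbb D^*. \tag{A.2}$$
The last step uses $a^{-J}\mathbb D^\circ_{JL}\subseteq\mathbb W=\mathbb D^\circ_0$.

Now let $k\ge N+L$. Then $\bar z_k=\Pi\bar x_k$ and $\bar x_k=\Phi^{k-N}\bar x_N\in\sigma\Gamma\mathbb W$. Suppose that $\mathbb D_s\subseteq\Gamma\mathbb D^*$ for all $s<k$, and that $\mathbb D_s\subseteq\lambda\mathbb D^*$ for $k-L\le s<k$. Splitting $\mathbb E_k=\bigoplus_{l<k}\Phi^l\mathbb D_{k-1-l}$ at $l=L$ gives
$$\mathbb E_k\subseteq\lambda\mathbb Q\oplus\sigma\Gamma^2\mathbb W. \tag{A.3}$$
Since $1+2\sigma\Gamma^3\le a$, (4) and (A.2) then give
$$\mathbb D_k\subseteq a\mathbb W\oplus\lambda\mathcal D\Pi\mathbb Q\subseteq\max\{a^2,\lambda a^{-2}\}\,\mathbb D^* .$$

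Taking $\lambda=\Gamma\ge a^2$ shows by induction that $\mathbb D_k\subseteq\Gamma\mathbb D^*$ for all $k$. A second induction gives $\mathbb D_k\subseteq\max\{a^2,a^{-2j}\Gamma\}\mathbb D^*$ for $k\ge N+jL$. Hence (A.3) holds with $\lambda=a^2$ for all $k\ge H$. For these $k$, we also have $\bar x_k-\bar x_H\in2\sigma\Gamma\mathbb W$. By (A.1),
$$\bar x_k\oplus\mathbb E_k\subseteq\bar x_H\oplus a^2\mathbb Q\oplus(a-1)\mathbb W\subseteq\bar x_H\oplus a^3\mathbb Q\subseteq\bar x_H\oplus\mathbb E_H^{a^3}.$$
The image of the last set under $\Pi$ lies in $\mathbb Z$. ∎

### B. Proof of Theorem 2

The complexity bound follows from Lemma 3 and the bounds after (14). Condition on the event of Lemma 3.

(i) Since $a^4\le1+\varepsilon$, Lemmas 3 and 4 give
$$\mathbb F_\infty(1+\varepsilon)\subseteq\mathbb F_H(a^4)\subseteq\hat{\mathbb F}\subseteq\mathbb F_H(a^3)\subseteq\mathbb F_\infty(1).$$
Property 1 gives the statement about containers.

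(ii) We show by induction that $(x(t),\boldsymbol v^*(t))\in\mathbb F_\infty(1)$, which implies $z(t)\in\mathbb Z$. At $t=0$ this follows from (i). The sets $\mathbb X_k=\bar x_k\oplus\mathbb E_k^1$ obey the monotone recursion
$$\mathbb X_{k+1}=\Phi\mathbb X_k\oplus B_nv_k\oplus\mathbb W\oplus\mathcal D\big(\Pi\mathbb X_k\oplus(0,v_k)\big),$$
and $x(t+1)\in\mathbb X_1$. Therefore $(x(t+1),\tilde{\boldsymbol v})\in\mathbb F_\infty(1)$.

At time $t+1$, the choice $\zeta=0$, $\boldsymbol v^\sharp=0$ is feasible in (15). Consider any feasible point.

- If $\zeta>0$, then $(x(t+1),\boldsymbol v^\sharp/\zeta)\in\hat{\mathbb F}$. Convexity of $\mathbb F_\infty(1)$ gives $(x(t+1),\boldsymbol v)\in\mathbb F_\infty(1)$.
- If $\zeta=0$, the nominal trajectory of $(0,\boldsymbol v^\sharp)$ satisfies $f'\bar z_k\le0$ for all $f\in F$ and $k\le H$. Boundedness of $\mathbb Z$ forces $\boldsymbol v^\sharp=0$, so $\boldsymbol v=\tilde{\boldsymbol v}$.

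This completes the induction.

(iii) Since $\tilde{\boldsymbol v}$ is feasible, the optimal cost falls by at least $v_0^*(t)'\psi v_0^*(t)$ at each step. Thus $v_0^*(t)\to0$.

The level-$1$ sets (4) with $\bar z\equiv0$ increase with $k$, and they are bounded because $\mathbb F_\infty(1)$ is nonempty. The closure $\mathbb E$ of their union is a symmetric convex body with $(\Phi+\Delta P\,\Pi)\mathbb E\oplus\mathbb W\subseteq\mathbb E$ for all $\Delta P\in\mathbb P_\Delta$. Choose $c\in(0,1)$ with $c\mathbb E\subseteq\mathbb W$. Then every $\Phi+\Delta P\,\Pi$ has norm at most $1-c$ in the norm with unit ball $\mathbb E$. The difference $x-x^\circ$ evolves under these matrices, with an input bounded by a constant times $\|v_0^*(t)\|$. It therefore tends to zero. ∎

### C. Proof of Theorems 3 and 4

Take $\eta=\varepsilon/7$ and $\kappa$ from Lemma 5. We use Auerbach's lemma: a $d$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

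*Construction of a container.* If $r\mathcal T_\infty\mathbb Z_m\subseteq\mathbb Z_m$, iteration gives $r\rho^\star\le1$. Thus $\mu^\star\le1/\rho^\star$.

Conversely, let $\gamma>\rho^\star$, and choose $t_0\ge1$ with $\mathcal T_\infty^{t_0}\mathbb B\subseteq\gamma^{t_0}\mathbb B$. By subadditivity, $\mathbb Y=\bigoplus_{t<t_0}\gamma^{-t}\mathcal T_\infty^t\mathbb B$ satisfies $\mathcal T_\infty\mathbb Y\subseteq\gamma\mathbb Y$.

Let $\mathcal A_0$ be an Auerbach basis for the norm $h_{\mathbb Y}$, and let $\mathcal A_{t+1}=\{M_{ki}'c\mid c\in\mathcal A_t,\ k\le\kappa,\ i\le\nu\}$. With $b=1+\eta$ and $T=\lceil\log_bd\rceil$, define
$$\mathbb Z_m=\{z\mid |c'z|\le b^th_{\mathbb Y}(c)\ \text{ for all } c\in\mathcal A_t,\ 0\le t<T\}.$$
This set contains $\mathbb Y$, and the constraints with $t=0$ place it in $d\,\mathbb Y$. Hence $h_{\mathbb Z_m}(c)\le b^th_{\mathbb Y}(c)$ for $c\in\mathcal A_t$ and all $t\le T$, including $t=T$. For $c\in\mathcal A_t$ with $t<T$, it follows that
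$$h_{\mathcal T_\kappa\mathbb Z_m}(c)\le b^{t+1}h_{\mathcal T_\kappa\mathbb Y}(c)\le b\gamma\cdot b^th_{\mathbb Y}(c).$$
Thus $\mathcal T_\kappa\mathbb Z_m\subseteq b\gamma\mathbb Z_m$, and Lemma 5 gives $\mu(\mathbb Z_m)\ge1/(b^2\gamma)$.

Letting $\gamma\downarrow\rho^\star$ and $\varepsilon\downarrow0$ proves $\mu^\star=1/\rho^\star$. If $\rho^\star>0$, take $\gamma=b\rho^\star$ and note that $b^3\le1+\varepsilon$. The container has at most $2dT(\kappa\nu)^T$ facets, which proves Theorem 4.

*Computation of the margin.* Let $\mathcal T_\kappa$ act on sets of $d\times d$ matrices by left multiplication. Put $t=\lceil\eta^{-1}\ln(3d^3)\rceil$ and $\mathcal M=\mathcal T_\kappa^t[\pm I]$, so that $\mathcal Mz=\mathcal T_\kappa^t[\pm z]$. Theorem 1 followed by Lemma 1 gives at most $d^2$ rational matrices $S_l$ with
$$S_l\in3e^{\eta t}\mathcal M,\qquad \mathcal M\subseteq2\bigoplus_l[\pm S_l].$$
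Let $\varrho$ be their joint spectral radius. For every symmetric compact convex $\mathbb X$ we have $S_l\mathbb X\subseteq3e^{\eta t}\mathcal T_\kappa^t\mathbb X$. Hence $\varrho\le3e^{\eta t}\rho_\kappa^t$.

For $\gamma>\varrho$, there is a symmetric convex body $\mathbb X$ with $S_l\mathbb X\subseteq\gamma\mathbb X$ for all $l$. Auerbach's lemma gives $z_1,\dots,z_d\in\mathbb X$ with $\mathbb X\subseteq\bigoplus_j[\pm z_j]$. By subadditivity,
$$\mathcal T_\kappa^t\mathbb X\subseteq\bigoplus_j\mathcal Mz_j\subseteq2d^3\gamma\,\mathbb X .$$
Hence $\rho_\kappa^t\le2d^3\varrho$.

For at most $d^2$ matrices, the number $\hat\varrho=\rho(\sum_lS_l\otimes S_l)^{1/2}$ satisfies $\varrho\le\hat\varrho\le d\varrho$ [12]. Lemma 5 gives $\rho_\kappa\le\rho^\star\le e^\eta\rho_\kappa$. Combining these bounds,
$$e^{-2\eta}\rho^\star\le\hat\varrho^{1/t}\le e^{2\eta}\rho^\star .$$
The spectral radius of a rational matrix can be tested for zero and approximated in relative error in polynomial time. Computing $\hat\varrho^{1/t}$ within a factor $e^\eta$ completes the proof, since $e^{3\eta}\le1+\varepsilon$. ∎
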